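\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bq}{\bm{q}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE\bf A Determinant Criterion for Token Consensus in Attention-Only Transformers with Layer-Varying Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
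\maketitle

\begin{abstract}
We consider a multihead transformer with full attention, skip connections and $L_2$ normalization, and without feedforward networks. Its weights are bounded, obey a step size bound, and otherwise change arbitrarily from layer to layer. We show that consensus of its $n$ tokens is forced by growth of the determinant of the product of the matrices $I+\eta F_t$, where $F_t$ is the output-value matrix of layer $t$ and $\eta$ is the step size. If the growth rate exceeds an explicit correction, which allows attention scores of order $1/n$, then almost every prompt reaches consensus exponentially fast. When the token dimension $d$ is large enough, a different correction, which allows scores of order one, suffices for all prompts outside a set of measure $e^{-cd}$. If in addition the $F_t$ are constant, periodic or stationary ergodic, the tokens align with the top Oseledets space of the same product, as in the power method. Two converse results show that the determinant threshold is sharp among criteria based on the spectra of the layers, and that the order $1/n$ is optimal for almost everywhere convergence. The proofs use a volume inequality in place of symmetry or a gradient structure.
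\end{abstract}

\section{Introduction}

When the matrix in the power method changes at every step, $\bz(t+1)=M_t\bz(t)/\|M_t\bz(t)\|$, the outcome is decided by the product $M_{T-1}\cdots M_0$. The principal eigenvalues of the factors say little about this product, whereas their determinants pass to it whatever the eigenvectors are. In this paper we show that the determinant also controls a nonlinear relative of this iteration, the evolution of tokens through the attention layers of a transformer.

Li and Altafini \cite{LA} observed that an attention layer followed by a normalization resembles a power step for the \emph{layer matrix} $F_t$, the product of the output and value matrices. For shared weights and a symmetric layer matrix they prove that consensus at the principal eigenvector is locally stable, and their experiments suggest that neither symmetry nor closeness to consensus is needed. For layer-varying weights, which is the usual case, their evidence is statistical and concerns one layer at a time. They also look for an Oseledets direction of the product of the $F_t$, and find no clear trend. Two questions remain: for which sequences of weights does a generic prompt reach consensus (also called rank collapse \cite{DCL}), and along which direction?

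The available global results need special weights or special prompts; see \cite{LA2} for an overview. With identity value matrices, the continuous-time dynamics reaches consensus from a hemisphere, also with time-varying scores and several heads \cite{GLPR,AST}, and from almost every prompt in the isotropic gradient case \cite{MTG,CRMB,GLPR}. Other results concern symmetric value matrices with uniform or tied scores \cite{A1,LA,KY}, orthogonal value matrices without skip connections \cite{WAWJJ}, or the triangular structure of causal attention \cite{KPR,AST}. For weights resampled independently at each layer, diffusion limits are studied in \cite{FSEML,SRAB}, and \cite{SRAB} relates clustering to a Lyapunov exponent. To our knowledge, no earlier theorem gives consensus from generic prompts for full attention with a general deterministic sequence of nonsymmetric value matrices.

We prove such theorems for the multihead model of \cite{LA} with full attention and $L_2$ normalization, under a bound on the step size $\eta$. The relevant matrices are $M_t=I+\eta F_t$. If their determinants grow faster than an explicit correction, which allows scores of order $1/n$, then almost every prompt reaches consensus (Theorem~\ref{thm:ae}). In a sufficiently wide transformer, scores of order one are allowed at the price of an exponentially small set of prompts. Conversely, if the determinant of a symmetric layer decays, then rotating its eigenvectors from layer to layer can prevent consensus for most long prompts in high dimension (Theorem~\ref{thm:wide}). For stationary ergodic $M_t$, under either criterion, the direction of consensus is the top Oseledets space of $M_{T-1}\cdots M_0$ (Theorem~\ref{thm:align}). Finally, at scores equal to a large enough multiple of $1/n$, an arbitrarily small fraction of extra rank-one layers can destroy almost everywhere consensus, even for identity value matrices (Theorem~\ref{thm:fragile} and Corollary~\ref{cor:iso}).

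Our main tool compares the Jacobian of the whole network with the distances between its output tokens. It combines two older ideas. One is Rantzer's use of expanding densities to prove almost global convergence \cite{R}, applied to small time-varying Kuramoto models in \cite{TK}. The other is that particles on a sphere driven by a common input move conformally \cite{WS,LMS}. An attention layer is not conformal, but it retains a one-sided distance estimate, and this is enough. The converse results adapt the stabilization of linear systems with negative trace \cite{ACW} and the creation of sinks by mixing eigendirections \cite{F,BDP}.

\section{Model formulation}

There are $n\ge2$ tokens $\bx_i\in\mathbb S^{d-1}$, with $d\ge3$, and we write $k=d-1$. A prompt is a point $\bx(0)$ of $\cM=(\mathbb S^{d-1})^n$. The symbols $\PP$, $\EE$ and the words ``almost every prompt'' refer to the uniform probability on $\cM$. Layer $t=0,1,\dots$ acts by $\bx(t+1)=\Phi_t(\bx(t))$, where
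\begin{equation}\label{eq:model}
\begin{gathered}
\Phi_{t,i}(\bx)=\frac{\bx_i+\by_{t,i}(\bx)}{\|\bx_i+\by_{t,i}(\bx)\|},\qquad
\by_{t,i}(\bx)=\eta\sum_{h=1}^H F_t^{(h)}\sum_{j=1}^n A^{(h)}_{t,ij}(\bx)\,\bx_j,\\
A^{(h)}_{t,ij}(\bx)=\frac{\exp(\bx_i^TB_t^{(h)}\bx_j)}{\sum_{l}\exp(\bx_i^TB_t^{(h)}\bx_l)} .
\end{gathered}
\end{equation}
Here $F_t^{(h)}$ is the output-value matrix of head $h$ and $B_t^{(h)}$ is its query-key (score) matrix, including any temperature factor. Both are arbitrary real $d\times d$ matrices. Attention is \emph{uniform} if all $B_t^{(h)}$ vanish. Put
\[
F_t=\sum_h F_t^{(h)},\qquad M_t=I+\eta F_t,\qquad M^{[T]}=M_{T-1}\cdots M_0,
\]
and measure the length of a step and the strength of attention, in operator norm, by
\[
f_t=\eta\|F_t\|,\qquad \delta_t=\eta\sum_h\|F_t^{(h)}\|\,\|B_t^{(h)}\| .
\]

\begin{assumption}\label{ass}
All $F_t^{(h)}$ and $B_t^{(h)}$ have norm at most some constant $K$, and $f_t+3\delta_t\le\frac12$ for all $t$.
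\end{assumption}

For uniform attention this is essentially the step size condition of \cite[Theorem~2]{LA}. It implies that $\det M_t>0$ and that the singular values of $M_t$ lie in $[\frac12,\frac32]$.

The \emph{spread} $s(\bx)\in[0,1]$ is the radius of the smallest ball of $\R^d$ containing all tokens. A prompt \emph{reaches consensus} if $s(\bx(T))\to0$, and does so \emph{exponentially} if $\limsup_T\frac1T\log s(\bx(T))<0$. All proofs are in the Supplementary Materials.

\subsection{Layer-varying weights: Consensus from almost every prompt}

Define
\begin{equation}\label{eq:kappa}
g_t=\frac1k\log\frac{\det M_t}{\|M_t\|},\qquad
\kappa_t=g_t-\frac{4nf_t^2}{k}-10n\delta_t .
\end{equation}
Thus $e^{g_t}$ is the geometric mean of all singular values of $M_t$ except the largest.

\begin{theorem}\label{thm:ae}
Consider the system \eqref{eq:model} under Assumption~\ref{ass}. For every depth $T\ge1$ and every $\varepsilon>0$,
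\begin{equation}\label{eq:finite}
\PP\big(s(\bx(T))\ge\varepsilon\big)\le n(1+kT)^{n-1}\Big(\frac{2^n}{\varepsilon}\,e^{-\sum_{t<T}\kappa_t}\Big)^{k}.
\end{equation}
If $\kappa=\liminf_T\frac1T\sum_{t<T}\kappa_t>0$, then $\limsup_T\frac1T\log s(\bx(T))\le-\kappa$ for almost every prompt.
\end{theorem}

The hypothesis is an average of numbers computed from one layer at a time, so different layers need not be related in any way. To interpret it, let $\omega(F)$ be the largest eigenvalue of $(F+F^T)/2$. As $\eta\to0$,
\[
\kappa_t=\eta\Big(\frac{\tr F_t-\omega(F_t)}{d-1}-10n\sum_h\|F_t^{(h)}\|\,\|B_t^{(h)}\|\Big)+O(\eta^2).
\]
For small steps and large $d$ it is therefore enough that the mean eigenvalue of $F_t$ be positive on average and that the scores be at most a small multiple of $1/n$. The layer matrices may have many negative or complex eigenvalues.

\subsection{Wide transformers: The determinant threshold}

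With larger scores, stable equilibria other than consensus occur already for shared weights \cite{A1,LA}, so some prompts must be excluded. In high dimension they are few. Let
\[
\delta_t'=\frac\eta n\sum_h\|F_t^{(h)}\|\big(e^{2\|B_t^{(h)}\|}-1\big).
\]

\begin{theorem}\label{thm:wide}
Let $\kappa>0$.
\begin{enumerate}
\item[(i)] Fix $n,H,\eta,K$ and $C_0\ge0$. There are $d_0,c,C>0$, depending only on these numbers and $\kappa$, with the following property. If $d\ge d_0$, Assumption~\ref{ass} holds and
\begin{equation}\label{eq:wide}
\sum_{t<T}\Big(\frac1d\log\det M_t-\delta_t'\Big)\ge\kappa T-C_0\qquad\text{for all }T,
\end{equation}
then, with probability at least $1-e^{-cd}$, $s(\bx(T))\le Ce^{-\kappa T/2}$ for all $T$.
\item[(ii)] For every $\varepsilon>0$ there is $n_0=n_0(\kappa,\varepsilon)$ with the following property. Let $n,d\ge n_0$, and let $F$ be symmetric with $\eta\|F\|\le\frac12$ and $\frac1d\log\det(I+\eta F)\le-\kappa$. There are orthogonal matrices $O_t$ such that, for $F_t=O_tFO_t^T$ and uniform attention, with probability at least $1-\varepsilon$ the mean token tends to zero and $\|\bx_i(t)-\bx_i(0)\|\le\varepsilon$ for all $i$ and $t$.
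\end{enumerate}
\end{theorem}

The correction $\delta_t'$ decreases with $n$, so part~(i) admits scores of any fixed size when the prompt is long and the step small enough. In part~(ii), $F$ may have a positive principal eigenvalue with a large spectral gap. The two parts settle what can be deduced from the spectrum of symmetric layers with uniform attention, for long prompts and large width, up to the margin $\kappa$. Consensus of most prompts is guaranteed for all choices of eigenvectors exactly when the geometric mean of the eigenvalues of $I+\eta F$ exceeds $1$.

\subsection{Alignment with the principal direction of the product}

Suppose now that $(M_t)$ is a realization of a stationary ergodic sequence. Constant and periodic sequences are special cases. The splitting of $F_t$ into heads and the scores remain arbitrary. By the Oseledets theorem, almost surely each singular value of $M^{[T]}$ has an exponential growth rate. Let $\chi_1$ be the largest rate, $p$ its multiplicity, and $\chi_2$ the next rate ($-\infty$ if $p=d$). Let $U_T$ be the span of the first $p$ left singular vectors of $M^{[T]}$.

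\begin{theorem}\label{thm:align}
Let Assumption~\ref{ass} hold, with $(M_t)$ stationary ergodic and $\chi_1>0$. For almost every realization of $(M_t)$, almost every prompt that reaches consensus exponentially satisfies, for all $i$,
\[
\limsup_{T\to\infty}\frac1T\log s(\bx(T))\le-\chi_1,\qquad
\limsup_{T\to\infty}\frac1T\log\dist(\bx_i(T),U_T)\le-\chi_1+\max(\chi_2,0).
\]
\end{theorem}

Since $\|M^{[T]}\|\ge(\det M^{[T]})^{1/d}\ge\exp\sum_{t<T}g_t$, the condition $\chi_1>0$ is automatic under either consensus criterion. When $p=1$, two generic prompts that reach consensus exponentially have asymptotically the same output up to a global sign. For a shared layer matrix we obtain a global and nonsymmetric counterpart of \cite[Theorem~1]{LA}.

\begin{corollary}\label{cor:shared}
Let $F_t=F$ for all $t$, and let $E$ be the real generalized eigenspace of the eigenvalues $\lambda$ of $F$ that maximize $|1+\eta\lambda|$. If Assumption~\ref{ass} holds and $\kappa>0$ in Theorem~\ref{thm:ae}, then for almost every prompt the tokens reach consensus and approach $E$. Under the hypotheses of Theorem~\ref{thm:wide}(i) this holds with probability at least $1-e^{-cd}$. If $E$ is spanned by a unit vector $\bv_1$, these tokens all converge to $\bv_1$ or all to $-\bv_1$.
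\end{corollary}

\subsection{Preventing consensus with a few extra layers}

Call a layer \emph{$\varepsilon$-small} if it has one nonzero head and its matrices $\eta F$ and $B$ have rank at most one and norm at most $\varepsilon$. Let $\Phi$ be a layer satisfying Assumption~\ref{ass}.
\begin{itemize}
\item $\Phi$ is \emph{robust} if there is $\varrho>0$ such that almost every prompt reaches consensus in every transformer that satisfies Assumption~\ref{ass} and whose layers different from $\Phi$ have upper density at most $\varrho$.
\item $\Phi$ is \emph{fragile} if for every $\varepsilon>0$ there is $L_0$ such that, for every $L\ge1$, one can append to $L$ copies of $\Phi$ at most $L_0$ layers that are $\varepsilon$-small, so that the composition has an asymptotically stable fixed point with $n$ distinct tokens.
\end{itemize}
If the composition in the second definition is repeated periodically, an open set of prompts never reaches consensus. The fraction of extra layers tends to zero as $L\to\infty$, so a fragile layer is not robust.

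\begin{theorem}\label{thm:fragile}
A layer $\Phi$ satisfying Assumption~\ref{ass} is fragile if it has a fixed point $\bx^*$ with pairwise noncollinear tokens and $|\det D\Phi(\bx^*)|<1$.
\end{theorem}

\section{Examples}

We apply the results to the two most studied layers.

\subsection{Application to the multiagent Oja system}

The multiagent Oja system of \cite{A1,LA} is a shared layer with uniform attention.

\begin{corollary}\label{cor:oja}
Let $n\ge4$ be even and let $F$ be any real matrix. For all sufficiently small $\eta$, the layer with layer matrix $F$ and uniform attention is robust if $\tr F>\omega(F)$ and fragile if $\tr F<\omega(F)$.
\end{corollary}

Hence the division by $\|M_t\|$ in \eqref{eq:kappa} is exact to first order in $\eta$. For symmetric $F$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, the deciding quantity is $\lambda_2+\dots+\lambda_d$, which leaves out the principal eigenvalue.

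\subsection{Application to isotropic self-attention}

For $H=1$, $F=I$ and $B=\beta I$, the continuous-time dynamics reaches consensus from almost every prompt at every $\beta\ge0$ \cite{CRMB,GLPR}. Robustness, in contrast, has a threshold.

\begin{corollary}\label{cor:iso}
Let $H=1$, $F=I$ and $B=\frac bnI$, with $b\ge0$.
\begin{enumerate}
\item[(i)] If $b<1$, the layer is robust for all sufficiently small $\eta$.
\item[(ii)] If $b>\frac{2(d-1)}{d-2}$ and $n$ is odd and large enough, it is fragile for all sufficiently small $\eta$.
\end{enumerate}
\end{corollary}

Here $g_t=\eta+O(\eta^2)$ and $n\delta_t=\eta b$. Theorem~\ref{thm:ae} therefore becomes false if the coefficient $10$ in \eqref{eq:kappa} is replaced by any constant below $\frac{d-2}{2(d-1)}$. In particular, the factor $n$ in that term cannot be removed.

\section{Discussion}

Normalization divides the distance between tokens $i$ and $j$ by at least $\sqrt{r_ir_j}$, where $r_i,r_j$ are their norms before normalizing. It also divides the Jacobian of the layer by $\prod_ir_i^k$. What is left of the Jacobian is approximately $\det M_t$, because attention acts mainly on the mean token. When these determinants accumulate, the set of prompts whose outputs are still spread out must be small, or its image would not fit in $\cM$. This argument never locates an equilibrium, which is why the weights can vary freely.

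The analogy of \cite{LA} thus separates into two statements. The bulk of the spectrum, through the determinant, guarantees that the tokens merge. The top of the Lyapunov spectrum then selects their direction. Theorem~\ref{thm:align} also suggests a change to the cumulative experiment of \cite{LA}: the product to be tested includes the skip connections, and the tokens should be compared with its leading left singular vectors. We have not run this experiment.

\section{Limitations}

The model has no causal mask, feedforward network or affine LayerNorm. Assumption~\ref{ass} makes every layer invertible, and it excludes the pretrained models that \cite{LA} runs at $\eta=1$. For a given sequence of weights our criteria are sufficient but not necessary, and they are silent when the determinant does not grow. They are sharp in the senses of Theorem~\ref{thm:wide}(ii) and Corollaries~\ref{cor:oja} and~\ref{cor:iso}. We do not know whether the term $4nf_t^2/k$ is needed. The width $d_0$ given by our proof grows very quickly with $n$, and the basins produced by Theorem~\ref{thm:fragile} may be very small.

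\clearpage
\appendix
\begin{center}{\bf\LARGE Supplementary Materials}\end{center}

Throughout, $P_i=I-\bx_i\bx_i^T$, $\bmm=\frac1n\sum_i\bx_i$ and $\Sigma=\frac1n\sum_i\bx_i\bx_i^T$. The nuclear and Frobenius norms are denoted $\|\cdot\|_*$ and $\|\cdot\|_F$.

\section{The volume inequality}

\subsection{A single layer}

We drop the index $t$ and write $s=s(\bx)$. Operators on $\R^{nd}$ are measured in the norm induced by $\max_i\|\bxi_i\|$. Let $(\mathcal F\bxi)_i=\frac\eta nF\sum_j\bxi_j$, so that $\|\mathcal F\|\le f$.

\begin{lemma}\label{lem:att}
At every $\bx\in\cM$,
\[
\|\by_i\|\le f+\delta s,\qquad \|\by_i-\by_j\|\le\delta s\|\bx_i-\bx_j\|,\qquad \|D\by-\mathcal F\|\le3\delta s .
\]
\end{lemma}

\begin{proof}
For $\bq\in\R^d$ let $p_j(\bq)$ be the probabilities proportional to $e^{\bq^T\bx_j}$. Let $\bmu(\bq)$ and $\Gamma(\bq)$ be the mean and covariance of the tokens under these weights. The mean minimizes the mean square distance, so $\tr\Gamma\le s^2\le s$ and $\sum_jp_j\|\bx_j-\bmu\|\le s$. Differentiating gives $\nabla p_j=p_j(\bx_j-\bmu)$ and $D\bmu=\Gamma$. Hence $\bmu$ is $s$-Lipschitz and $\sum_j|p_j(\bq)-\frac1n|\le s\|\bq\|$.

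For a head with score matrix $B$ we have $\sum_jA_{ij}\bx_j=\bmu(\bq)$ with $\bq=B^T\bx_i$. Since $\bmu(0)=\bmm$, the first two bounds follow. The derivative of this sum in a direction $\bxi\in\R^{nd}$ is
\begin{equation}\label{eq:dhead}
\sum_jp_j\bxi_j+\sum_jp_j(\bx_j-\bmu)\,\bq^T\bxi_j+\Gamma B^T\bxi_i .
\end{equation}
The first term differs from $\frac1n\sum_j\bxi_j$ by at most $s\|B\|\max_j\|\bxi_j\|$, and each of the other two is bounded by the same quantity. Multiply by $\eta F^{(h)}$ and sum over the heads.
\end{proof}

Let $r_i=\|\bx_i+\by_i\|\in[\frac12,\frac32]$. With the determinant taken between tangent spaces of $\cM$, define
\[
J(\bx)=|\det D\Phi(\bx)|\prod_ir_i^k,\qquad G(\bx)=\frac1k\log J(\bx)-n\delta s(\bx).
\]

\begin{lemma}\label{lem:jac}
Under Assumption~\ref{ass}, $\Phi$ is a diffeomorphism of $\cM$, $\|D\Phi\|\le3$, and
\begin{equation}\label{eq:G}
G(\bx)\ge g-\frac{4nf^2}{k}-10n\delta s(\bx).
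\end{equation}
Moreover, for fixed $n$, $d$ and weights, as $\eta\to0$ and uniformly in $\bx$,
\begin{equation}\label{eq:first}
\log J(\bx)=\sum_i\tr\Big(P_i\frac{\partial\by_i}{\partial\bx_i}\Big)+O(\eta^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_i$ be the angle between $\bx_i$ and $\Phi_i$, and let $c=2/\sqrt3$. The angle is acute and $\sin\theta_i\le\|\by_i\|\le f+\delta s\le\frac12$, so $1/\cos\theta_i\le c$. The projection onto $\bx_i^\perp$ along $\Phi_i$ is $\Pi_i=I-\Phi_i\bx_i^T/\cos\theta_i$, and its norm is $1/\cos\theta_i$. Let $\Pi$ be block diagonal with blocks $\Pi_i$, and let $P_i^+=I-\Phi_i\Phi_i^T$. Since $P_i^+=P_i^+\Pi_i$, for tangent $\bxi$ we have
\[
(D\Phi\,\bxi)_i=r_i^{-1}P_i^+(\bxi+D\by\,\bxi)_i=r_i^{-1}P_i^+(\bxi+\Pi D\by\,\bxi)_i .
\]
By Lemma~\ref{lem:att}, $\|D\by\|\le\frac12$, so $\|D\Phi\|\le3$. The map $P_i^+:\bx_i^\perp\to\Phi_i^\perp$ has singular values $1,\dots,1,\cos\theta_i$, and $\|\Pi D\by\|\le c/2<1$. Therefore
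\begin{equation}\label{eq:J}
J=\det(I+\Pi D\by)\prod_i\cos\theta_i>0,
\end{equation}
where the determinant is taken on $T_{\bx}\cM$, of dimension $nk$. Thus $\Phi$ is a local diffeomorphism of a compact simply connected manifold, hence a diffeomorphism. Expanding \eqref{eq:J} with $\Pi_i=P_i+O(\eta)$ and $\cos\theta_i=1+O(\eta^2)$ gives \eqref{eq:first}.

We bound \eqref{eq:J} in three steps. First, $\log(1-u)\ge-\frac43u$ on $[0,\frac14]$ and $(f+\delta s)^2\le f^2+\delta s$, so
\[
\sum_i\log\cos\theta_i\ge-\tfrac23n(f^2+\delta s).
\]
Second, differentiate $\log\det$ along the segment from $I+\Pi\mathcal F$ to $I+\Pi D\by$. A trace is at most the dimension times an operator norm, so
\[
\log\det(I+\Pi D\by)-\log\det(I+\Pi\mathcal F)\ge-nk\,\frac{3c\,\delta s}{1-c/2}\ge-8.2\,nk\delta s .
\]
Third, put $\widetilde\Sigma=I-\frac1n\sum_i\Pi_i$. The identity $\det(I+UV)=\det(I+VU)$ gives
\[
\det(I+\Pi\mathcal F)=\det\big(I+\eta F(I-\widetilde\Sigma)\big),
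\]
a $d\times d$ determinant. We have $\|\widetilde\Sigma\|_*\le c$ and $\|\widetilde\Sigma-\Sigma\|_*\le\max_i\tan\theta_i\le c(f+\delta s)$. For $\tau\in[0,1]$ we also have $\|I-\tau\widetilde\Sigma\|\le c$, so $Q=(I+\eta F(I-\tau\widetilde\Sigma))^{-1}$ satisfies $\|Q-I\|\le cf/(1-c/2)$. Using $\tr(F\Sigma)\le\omega(F)$,
\begin{align*}
-\frac{d}{d\tau}\log\det\big(I+\eta F(I-\tau\widetilde\Sigma)\big)=\tr(Q\,\eta F\widetilde\Sigma)
&\le\eta\omega(F)+cf(f+\delta s)+\frac{c^2f^2}{1-c/2}\\
&\le\eta\omega(F)+4.4f^2+0.6\,\delta s .
\end{align*}
Also $\eta\omega(F)\le\log(1+\eta\omega(F))+f^2\le\log\|M\|+f^2$. Integrating over $\tau$ and adding the three estimates,
\[
\log J\ge kg-\big(5.4+\tfrac23n\big)f^2-\big(8.2\,nk+\tfrac23n+0.6\big)\delta s\ge kg-4nf^2-9nk\delta s,
\]
because $n,k\ge2$. This is \eqref{eq:G}.
\end{proof}

\subsection{Composition of layers}

\begin{lemma}\label{lem:vol}
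Under Assumption~\ref{ass}, for every $T\ge1$,
\[
\EE\Big[\Big(s(\bx(T))\exp\sum_{t<T}G_t(\bx(t))\Big)^k\Big]\le n\,2^{nk}(1+kT)^{n-1}.
\]
\end{lemma}

\begin{proof}
For nonzero vectors $\ba,\bb$,
\[
\|\ba\|\,\|\bb\|\,\Big\|\frac{\ba}{\|\ba\|}-\frac{\bb}{\|\bb\|}\Big\|^2=\|\ba-\bb\|^2-(\|\ba\|-\|\bb\|)^2\le\|\ba-\bb\|^2 .
\]
With Lemma~\ref{lem:att}, each layer therefore satisfies $\sqrt{r_ir_j}\,\|\Phi_i-\Phi_j\|\le e^{\delta s}\|\bx_i-\bx_j\|$. Write $\bz=\bx(T)=\Phi^{[T]}(\bx(0))$ and
\[
R_i=\prod_{t<T}r_{t,i}(\bx(t))\,e^{-\delta_ts(\bx(t))}\le2^T .
\]
Iterating the distance estimate, and using the chain rule, we get
\begin{equation}\label{eq:two}
\sqrt{R_iR_j}\,\|\bz_i-\bz_j\|\le2,\qquad
\exp\Big(k\sum_{t<T}G_t(\bx(t))\Big)=|\det D\Phi^{[T]}|\prod_iR_i^k .
\end{equation}

Choose $l$ with $R_l$ maximal, and put $u_{il}=\min(2^T,2/\|\bz_i-\bz_l\|)$. For $i\ne l$ we have $R_i\le\sqrt{R_iR_l}\le u_{il}$. Choose $j\ne l$ with $\|\bz_j-\bz_l\|$ maximal. Then $s(\bz)\le\|\bz_j-\bz_l\|$, so $s(\bz)R_jR_l\le2\sqrt{R_jR_l}\le2u_{jl}$. Consequently
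\[
s(\bz)\prod_iR_i\le2\prod_{i\ne l}u_{il}.
\]
For each fixed $l$ the right side depends only on $\bz$. Since $\Phi^{[T]}$ is a diffeomorphism, \eqref{eq:two} and a change of variables bound the expectation in the lemma by
\begin{equation}\label{eq:star}
2^k\sum_{l=1}^n\int_{\cM}\prod_{i\ne l}u_{il}^k\,d\PP(\bz).
\end{equation}

A cap $\{\bz_i:\|\bz_i-\bz_l\|\le a\}$ has probability at most $a^k$. This is trivial for $a\ge1$. For $a<1$ the cap has angular radius $\theta<\pi/2$ with $\sin\theta\le a$, and its probability is at most $\frac12\sin^k\theta$. Given $\bz_l$, the $n-1$ factors in \eqref{eq:star} are thus independent, each with mean at most
\[
\int_0^{2^{kT}}\min(1,2^k/v)\,dv\le2^k(1+kT).
\]
Substituting in \eqref{eq:star} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
By \eqref{eq:G}, $G_t\ge\kappa_t$ everywhere, so Lemma~\ref{lem:vol} and Markov's inequality give \eqref{eq:finite}. They also give, for every $\gamma>0$,
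\begin{equation}\label{eq:markov}
\PP\Big(s(\bx(T))\exp\sum_{t<T}G_t(\bx(t))>2^ne^{\gamma T}\Big)\le n(1+kT)^{n-1}e^{-\gamma kT}.
\end{equation}
This is summable in $T$. By the Borel--Cantelli lemma, for almost every prompt
\begin{equation}\label{eq:path}
\limsup_T\frac1T\log s(\bx(T))\le-\liminf_T\frac1T\sum_{t<T}G_t(\bx(t)),
\end{equation}
and the right side is at most $-\kappa$.
\end{proof}

\section{Wide transformers}

The loss due to attention in \eqref{eq:G} is proportional to the current spread. We first use concentration of measure to reduce the spread during finitely many layers, in the spirit of the high-dimensional analysis of the isotropic model in \cite{GLPR}. The volume inequality then controls all later layers.

The Ricci curvature of $\cM$ is $d-2$. Hence every $L$-Lipschitz function $\phi$ on $\cM$ satisfies \cite[Chapter~2]{L}
\begin{equation}\label{eq:conc}
\PP(|\phi-\EE\phi|\ge u)\le2\exp\big(-(d-2)u^2/(2L^2)\big).
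\end{equation}

\begin{lemma}\label{lem:early}
Let Assumption~\ref{ass} and \eqref{eq:wide} hold, and fix $T_0$. There are $C',c'>0$, depending only on $T_0$ and the fixed numbers of Theorem~\ref{thm:wide}(i), such that with probability at least $1-C'e^{-c'd}$,
\[
s(\bx(t))\le5\sqrt n\,e^{C_0-\kappa t}\qquad\text{for all }t\le T_0 .
\]
\end{lemma}

\begin{proof}
All constants below are independent of $d$. Since $\|D\Phi_t\|\le3$, the finitely many quantities $A^{(h)}_{t,ij}(\bx(t))$, $r_{t,i}(\bx(t))$ and $\|M^{[t]}\bmm(0)\|^2$, $t\le T_0$, have bounded Lipschitz constants as functions of the prompt. Fix a small $u>0$. By \eqref{eq:conc}, with probability at least $1-C'e^{-c'd}$ they are all within $u$ of their means. We work on this event.

The tokens are exchangeable at every layer. Hence $\EE r_{t,i}=\bar r_t\in[\frac12,\frac32]$ does not depend on $i$, and
\[
\EE A_t^{(h)}=a_t^{(h)}I+(1-a_t^{(h)})\tfrac1n\mathbf 1\mathbf 1^T,\qquad
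a_t^{(h)}=\frac{n\,\EE A^{(h)}_{t,11}-1}{n-1}.
\]
With $\beta=\|B_t^{(h)}\|$, the entry $A^{(h)}_{t,11}$ lies between $(1+(n-1)e^{2\beta})^{-1}$ and $(1+(n-1)e^{-2\beta})^{-1}$. This gives $|a_t^{(h)}|\le(e^{2\beta}-1)/n$, so $N_t=\eta\sum_ha_t^{(h)}F_t^{(h)}$ has norm at most $\delta_t'$. Substituting the means in \eqref{eq:model},
\[
\bx_i(t+1)=\bar r_t^{-1}\big[M_t\bmm(t)+(I+N_t)(\bx_i(t)-\bmm(t))\big]+O(u).
\]
Average over $i$, subtract the average, and iterate. With $\bar R_t=\prod_{\tau<t}\bar r_\tau$, for $t\le T_0$ we obtain
\[
\bmm(t)=\frac{M^{[t]}\bmm(0)}{\bar R_t}+O(u),\qquad
\|\bx_i(t)-\bmm(t)\|\le\frac{2}{\bar R_t}\exp\Big(\sum_{\tau<t}\delta_\tau'\Big)+O(u).
\]
By the inequality of arithmetic and geometric means,
\[
\EE\|M^{[t]}\bmm(0)\|^2=\frac{\|M^{[t]}\|_F^2}{nd}\ge\frac{(\det M^{[t]})^{2/d}}{n}\ge\frac{4^{-T_0}}n .
\]
Since $\|\bmm(t)\|\le1$, for small enough $u$ it follows that $1/\bar R_t\le2\sqrt n\,(\det M^{[t]})^{-1/d}$. By \eqref{eq:wide}, $s(\bx(t))\le4\sqrt n\,e^{C_0-\kappa t}+O(u)$. Decreasing $u$ if necessary gives the claim.
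\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}(i)]
We have $g_t\ge\frac1d\log\det M_t-\frac{\log3}d$, $4f_t^2\le1$ and $10\delta_t\le2$. For large $d$, \eqref{eq:G} therefore gives
\[
G_t(\bx)\ge\tfrac1d\log\det M_t-\tfrac\kappa4-2n\,s(\bx).
\]
Sum \eqref{eq:markov} over $T\ge1$ with $\gamma=\kappa/4$. For large $d$ the sum is at most $e^{-\kappa k/8}$. Outside an event of this probability, \eqref{eq:wide} yields
\begin{equation}\label{eq:boot}
s(\bx(T))\le2^n\exp\Big(C_0-\frac{\kappa T}2+2n\sum_{t<T}s(\bx(t))\Big)\qquad\text{for all }T.
\end{equation}
Put $S=1+5\sqrt n\,e^{C_0}/(1-e^{-\kappa})$ and $C=2^ne^{C_0+2nS}$. Choose $T_0$ with $C\sum_{T>T_0}e^{-\kappa T/2}\le1$, and intersect with the event of Lemma~\ref{lem:early}. Then $\sum_{t\le T_0}s(\bx(t))\le S-1$. As long as $\sum_{t<T}s(\bx(t))\le S$, \eqref{eq:boot} gives $s(\bx(T))\le Ce^{-\kappa T/2}$, and by the choice of $T_0$ the next partial sum is again at most $S$. By induction the bound holds for all $T$. The two exceptional events have total probability at most $e^{-cd}$, for a suitable $c>0$ and large $d$.
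\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}(ii)]
We may assume that $F$ is diagonal. Let $\rho=\det(I+\eta F)^{1/d}\le e^{-\kappa}$ and $D_t=\rho^{-t}M^{[t]}$, so that $D_0=I$. Define $M_t$ recursively by permuting the diagonal entries of $I+\eta F$ into the order opposite to that of the entries of $D_t$. Ratios of entries of $M_t$ lie in $[\frac13,3]$. A ratio of entries of $D_t$ that lies in $(1,3]$ is multiplied by a number in $[\frac13,1]$. By induction all ratios of entries of $D_t$ stay in $[\frac13,3]$. Since $\det D_t=1$, we get $\|D_t^{\pm1}\|\le3$.

All tokens receive the same input $\by=\eta F_t\bmm(t)$, of norm at most $\|\bmm(t)\|/2$. Hence $\|\bx_i(t+1)-\bx_i(t)\|\le\|\bmm(t)\|$ and $\bx_i(t+1)=\bx_i(t)+P_i\by+O(\|\by\|^2)$, with an absolute constant. Averaging,
\[
\bmm(t+1)=M_t\bmm(t)-\Sigma(t)\by+O(\|\bmm(t)\|^2).
\]
So $\bv(t)=D_t^{-1}\bmm(t)$ satisfies, with an absolute constant $C$,
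\begin{equation}\label{eq:v}
\|\bv(t+1)\|\le\big(e^{-\kappa}+C\|\Sigma(t)\|+C\|\bmm(t)\|\big)\|\bv(t)\| .
\end{equation}
Suppose $\|\bmm(0)\|,\|\Sigma(0)\|\le u$, and let $u'=3u/(1-e^{-\kappa/2})$. If $\|\bv(\tau)\|\le ue^{-\kappa\tau/2}$ for $\tau\le t$, then $\|\bmm(\tau)\|\le3ue^{-\kappa\tau/2}$, each token has moved by at most $u'$, and $\|\Sigma(t)\|\le u+2u'$. Choose $u=u(\kappa,\varepsilon)$ so small that $u'\le\varepsilon$ and that these bounds make the factor in \eqref{eq:v} at most $e^{-\kappa/2}$. By induction they hold for all $t$. Finally, $\EE\|\bmm(0)\|^2=\frac1n$ and $\EE\|\Sigma(0)\|_F^2\le\frac1n+\frac1d$, so the initial condition holds with probability at least $1-\varepsilon$ for large $n$ and $d$.
\end{proof}

\section{Alignment}

We use the Oseledets theorem with Lyapunov norms \cite[Theorems~3.4.11 and~4.3.6]{Ar}, applied to the two-sided stationary extension of $(M_t)$. Almost surely there are splittings $\R^d=E_t\oplus E_t'$ with $\dim E_t=p$, $M_tE_t=E_{t+1}$ and $M_tE_t'=E_{t+1}'$, for which the following holds. For each $\gamma>0$ there are norms $|\cdot|_t$ on $E_t$ and $E_t'$ and a constant $C_\gamma$ such that, for $t\ge0$, $\bv\in E_t$ and $\bv'\in E_t'$,
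\begin{gather}
|M_t\bv|_{t+1}\ge e^{\chi_1-\gamma}|\bv|_t,\qquad |M_t\bv'|_{t+1}\le e^{\chi_2+\gamma}|\bv'|_t,\label{eq:os1}\\
C_\gamma^{-1}e^{-\gamma t}\|\bv+\bv'\|\le\max(|\bv|_t,|\bv'|_t)\le C_\gamma e^{\gamma t}\|\bv+\bv'\|.\label{eq:os2}
\end{gather}
Fix such a realization. The proof is an invariant cone argument of Hadamard--Perron type, applied after undoing the common part of the normalization.

Write $Y\in\R^{nd}$ as $(\bw,\bze)$, with $\bw=\frac1n\sum_iY_i$ and $\bze_i=Y_i-\bw$. Use the norm $|Y|^2=\frac1n\sum_i\|Y_i\|^2=\|\bw\|^2+|\bze|^2$. Let $\mathcal C(\varepsilon)=\{\bw\ne0,\ |\bze|\le\varepsilon\|\bw\|\}$ and
\[
\mathcal T_t(Y)=\|M_t\bw\|\,\Phi_t(Y/|Y|),
\]
where $\Phi_t$ is given by \eqref{eq:model} also off $\cM$. This map is positively homogeneous of degree one, and it sends the ray through $\bx\in\cM$ to the ray through $\Phi_t(\bx)$. A superscript $+$ denotes components of the image under $\mathcal T_t$.

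\begin{lemma}\label{lem:cone}
There are $\varepsilon_0,C>0$, independent of $t$, such that for $\varepsilon\le\varepsilon_0$ the difference $(\Delta\bw,\Delta\bze)$ of any two points of $\mathcal C(\varepsilon)$ satisfies
\[
\|\Delta\bw^+-M_t\Delta\bw\|\le C\varepsilon(\|\Delta\bw\|+|\Delta\bze|),\qquad
|\Delta\bze^+|\le|\Delta\bze|+C\varepsilon(\|\Delta\bw\|+|\Delta\bze|).
\]
Also $|\bze^+|\le(1+C\varepsilon)|\bze|$ on $\mathcal C(\varepsilon)$.
\end{lemma}

\begin{proof}
We have $\mathcal T_t(\bw,0)=(M_t\bw,0)$. At consensus Lemma~\ref{lem:att} gives $D\by=\mathcal F$, which vanishes in the $\bze$ directions, as does the derivative of $|Y|$. Thus $D\mathcal T_t(\bw,0)$ is block diagonal: it applies $M_t$ to the first component and projects each $\bze_i$ orthogonally onto $(M_t\bw)^\perp$. The weights are bounded and the denominators in \eqref{eq:model} are at least $\frac12$ at consensus. So for small $\varepsilon_0$ the second derivatives of $\mathcal T_t$ are bounded on $\mathcal C(\varepsilon_0)\cap\{\|\bw\|=1\}$, uniformly in $t$. By homogeneity,
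\[
D\mathcal T_t(\bw,\bze)=D\mathcal T_t(\bw,0)+O(\varepsilon)\quad\text{on }\mathcal C(\varepsilon).
\]
Take two points $(\bw,\bze)$ and $(\tilde\bw,\tilde\bze)$ of $\mathcal C(\varepsilon)$ with $\|\bw\|\le\|\tilde\bw\|$. Keeping $\bze$ fixed, move $\bw$ radially to norm $\|\tilde\bw\|$ and then along a shortest great circle arc to $\tilde\bw$. This path has length at most $5\|\Delta\bw\|$. Then move $\bze$ linearly to $\tilde\bze$. The whole path lies in $\mathcal C(\varepsilon)$, and integrating $D\mathcal T_t$ along it gives the first two bounds. For the last, compare $(\bw,\bze)$ with $(\bw,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
Fix rationals $c,\gamma>0$ such that $2\gamma<c$ and
\[
\alpha:=e^{\chi_1-\gamma}>\alpha':=e^{\max(\chi_2,0)+\gamma}.
\]
Let $t_0$ be a large integer and $\mathcal N=\{R\bx:R>0,\ \bx\in\cM\}$. Let $\Omega$ be the set of $Y\in\mathcal N$ whose trajectory under the maps $\mathcal T_t$, started at time $t_0$, lies in $\mathcal C(e^{-ct})$ for all $t\ge t_0$.

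\emph{Step 1: a dichotomy.} For a vector $(\bv+\bv',\bze)$ with $\bv\in E_t$ and $\bv'\in E_t'$, put $a_t=|\bv|_t$ and $b_t=\max(|\bv'|_t,|\bze|)$. By Lemma~\ref{lem:cone}, \eqref{eq:os1} and \eqref{eq:os2}, the difference of two trajectories from $\Omega$ satisfies
\begin{equation}\label{eq:ab}
a_{t+1}\ge\alpha a_t-\nu_t\max(a_t,b_t),\qquad b_{t+1}\le\alpha'b_t+\nu_t\max(a_t,b_t),
\end{equation}
where $\nu_t=C'e^{(2\gamma-c)t}$ and $C'$ does not depend on $t_0$. A single trajectory also satisfies \eqref{eq:ab}, being the difference of those of $2Y$ and $Y$. Take $t_0$ so large that $\nu_t\le\nu:=(\alpha-\alpha')/3$ for $t\ge t_0$. If $a_t>b_t$ at some time, this persists, and $a_t$ grows at least by the factor $\alpha-\nu$ at each later step. Call this case \emph{fast}. Otherwise $a_t\le b_t=O((\alpha'+\nu)^t)$ for all $t\ge t_0$. Call this case \emph{slow}.

\emph{Step 2: slow points form a null set.} Since $\alpha'+\nu<\alpha-\nu$, the difference of two slow trajectories cannot be fast. So if $Y=(\bw,\bze)\in\Omega$ is slow, the open cone $Y+\{a_{t_0}>b_{t_0}\}$ contains no slow point. We claim that $\{a_{t_0}>b_{t_0}\}$ contains a vector tangent to $\mathcal N$ at $Y$. For a unit vector $\be\in E_{t_0}$, the matrix
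\[
\Lambda=\big(\be\bw^T-\bw\be^T+(\be^T\bw)I\big)/\|\bw\|^2
\]
is skew-symmetric plus scalar, so applying $\exp(\tau\Lambda)$ to all tokens preserves $\mathcal N$. The resulting tangent vector is $(\Lambda\bw,\Lambda\bze)=(\be,\Lambda\bze)$. It has $a_{t_0}\ge C_\gamma^{-1}e^{-\gamma t_0}$ and $b_{t_0}\le3e^{-ct_0}$, which proves the claim for all large $t_0$, uniformly in $Y$.

Hence the Borel set of slow points contains none of its Lebesgue density points, and it is null in $\mathcal N$. It is a union of rays, so it meets $\cM$ in a null set. Its preimage under the diffeomorphism $\Phi^{[t_0]}$ is null as well. We discard these prompts, for all of the countably many admissible triples $(c,\gamma,t_0)$.

\emph{Step 3: rates.} On the ray through $\bx\in\cM$, with $s=s(\bx)<1$, we have
\[
\frac{s}{\sqrt n}\le\frac{|\bze|}{\|\bw\|}\le\frac{s}{\sqrt{1-s^2}} .
\]
Take a remaining prompt with $\limsup_T\frac1T\log s(\bx(T))<-c$. For large $t_0$, the point $\bx(t_0)$ lies in $\Omega$ and is fast. Since $\sum_t\nu_t<\infty$, \eqref{eq:ab} shows that $a_t/\alpha^t$ is eventually bounded below. By \eqref{eq:os2}, so is $\|\bw(t)\|e^{-(\chi_1-2\gamma)t}$. By the last bound of Lemma~\ref{lem:cone}, $|\bze(t)|$ is bounded. Letting $\gamma\to0$ gives the first assertion.

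We may now repeat the argument with any rational $c\in(0,\chi_1)$. For large $t$, the ratio $q_t=b_t/a_t$ obeys $q_{t+1}\le(\alpha'q_t+\nu_t)/(\alpha-\nu_t)$, so
\[
\limsup_t\tfrac1t\log q_t\le\max\big(\log(\alpha'/\alpha),\,2\gamma-c\big).
\]
By \eqref{eq:os2}, $\dist(\bx_i(t),E_t)=O(e^{2\gamma t}q_t)$. Letting $\gamma\to0$ and $c\to\chi_1$ gives the second assertion with $E_T$ in place of $U_T$.

Finally, by \eqref{eq:os1} and \eqref{eq:os2}, every unit vector of $E_T$ equals $M^{[T]}\bv$ with $\|\bv\|=O(e^{-(\chi_1-2\gamma)T})$. If $p<d$, its distance from $U_T$ is at most $\|\bv\|$ times the $(p+1)$-th singular value of $M^{[T]}$. This distance has exponential rate at most $\chi_2-\chi_1$, so $E_T$ can be replaced by $U_T$. If $p=d$, the two spaces coincide.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shared}]
For a constant sequence, $E_t=E$. Combine Theorem~\ref{thm:ae} or Theorem~\ref{thm:wide}(i) with the bound on $\dist(\bx_i(t),E_t)$ just proved. A layer turns each token by at most $\pi/6$. Hence, if $E$ is a line, the common sign is eventually constant.
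\end{proof}

\section{Robust and fragile layers}

\subsection{Prescribing a derivative with rank-one layers}

Fix $\bx^*\in\cM$ with pairwise noncollinear tokens. We need to control the derivative of the network at $\bx^*$, in addition to the position of the tokens, whose controllability is studied in \cite{AL}. Lemma~\ref{lem:franks} below plays the role of Franks' lemma \cite{F} within the class of attention layers. The \emph{jet} of a function or vector field is its value and first derivative at $\bx^*$.

For $\ba,\bb\in\R^d$, let $A$ be the attention matrix with $B=\ba\bb^T$, and put $\psi_i^{\ba,\bb}(\bx)=\sum_jA_{ij}(\bx)\,\bb^T\bx_j$.

\begin{lemma}\label{lem:jets}
As $(\ba,\bb)$ ranges over any neighborhood of zero, the jets of $(\psi_1^{\ba,\bb},\dots,\psi_n^{\ba,\bb})$ span the space of all jets of maps $\cM\to\R^n$.
\end{lemma}

\begin{proof}
Suppose that numbers $\alpha_i$ and vectors $\bxi^i=(\bxi^i_1,\dots,\bxi^i_n)\in T_{\bx^*}\cM$ satisfy
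\begin{equation}\label{eq:rel}
\sum_i\big(\alpha_i\psi_i^{\ba,\bb}(\bx^*)+D\psi_i^{\ba,\bb}(\bx^*)\,\bxi^i\big)=0
\end{equation}
for all small $\ba,\bb$. We must show that they all vanish. By analyticity, \eqref{eq:rel} holds for all $\ba,\bb$. Fix $\bb$ such that the numbers $u_j=\bb^T\bx_j^*$ are distinct, and define
\[
Z(\tau)=\sum_je^{\tau u_j},\quad \mu=\frac{Z'}{Z},\quad c_{ij}=\bb^T\bxi^i_j,\quad
\varphi_i(\tau)=\alpha_i\log Z(\tau)+\frac{\tau\sum_jc_{ij}e^{\tau u_j}}{Z(\tau)} .
\]
With $\tau_i=\ba^T\bx_i^*$ we have $\psi_i^{\ba,\bb}(\bx^*)=\mu(\tau_i)$. The $i$-th term of \eqref{eq:rel} equals
\[
\varphi_i'(\tau_i)+\mu'(\tau_i)\,\ba^T\bxi^i_i .
\]

We isolate this term by differentiating in $\ba$, a standard device for ridge functions \cite{DS}. For each $j\ne i$, noncollinearity gives $\bz_j$ with $\bz_j^T\bx_j^*=0$ and $\bz_j^T\bx_i^*=1$. Two derivatives along $\bz_j$ annihilate the $j$-th term. After all $q=2n-2$ derivatives we obtain
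\[
\varphi_i^{(q+1)}(\tau_i)+\mu^{(q+1)}(\tau_i)\,\ba^T\bxi_i^i+2\mu^{(q)}(\tau_i)\sum_{j\ne i}\bz_j^T\bxi^i_i=0 .
\]
Since $\bxi_i^i\perp\bx_i^*$, moving $\ba$ along $\bxi_i^i$ leaves $\tau_i$ unchanged. If $\bxi_i^i\ne0$, this forces $\mu^{(q+1)}\equiv0$, which is impossible because $\mu$ is bounded and not constant. So $\bxi_i^i=0$, and $\varphi_i$ is a polynomial.

Let $u_l$ be the largest of the $u_j$, and let $\lambda=\alpha_iu_l+c_{il}$. Then $\varphi_i(\tau)-\lambda\tau\to0$ as $\tau\to+\infty$, so $\varphi_i(\tau)=\lambda\tau$. Taking $\tau=0$ gives $\alpha_i\log n=0$, that is, $\alpha_i=0$. It follows that $\sum_j(c_{ij}-\lambda)e^{\tau u_j}\equiv0$, so $c_{ij}=\lambda=c_{ii}=0$ for all $j$. This holds for a dense set of $\bb$, hence $\bxi^i=0$.
\end{proof}

\begin{lemma}\label{lem:franks}
For every $\varepsilon>0$ there is $L_0$ with the following property. For every rotation $W$ of $T_{\bx^*}\cM$, some composition of at most $L_0$ layers that are $\varepsilon$-small fixes $\bx^*$ and has derivative $W$ there.
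\end{lemma}

\begin{proof}
Consider the layer with $\eta F=\theta\,\be\bb^T$ and $B=\ba\bb^T$, where $\be\in\R^d$ and $\|\ba\|\|\bb\|\le\varepsilon$. It is the identity at $\theta=0$, and its derivative in $\theta$ there is the vector field $(\psi_i^{\ba,\bb}P_i\be)_i$. By Lemma~\ref{lem:jets}, the span of the jets of these fields contains the jet of $(\phi_iP_i\be)_i$, for every $\be$ and all smooth functions $\phi_1,\dots,\phi_n$. Every vector field on $\cM$ is a sum of $d$ fields of this form. So we can select $nk+(nk)^2$ of our fields whose jets form a basis of the space of all jets of vector fields.

Compose the corresponding layers, each with its own amplitude $\theta$. In a chart at $\bx^*$, the map from the amplitudes to the value and derivative of the composition at $\bx^*$ is smooth. Its differential at zero has the selected jets as columns, so it is invertible. By the inverse function theorem, the pair $(\bx^*,W)$ is attained by $\varepsilon$-small layers for every $W$ close enough to the identity. The rotation group is compact and connected, so every rotation is a product of a bounded number of such $W$.
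\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fragile}]
Take a singular value decomposition $D\Phi(\bx^*)^L=USV^T$. Let $Q$ be the cyclic shift matrix of size $nk$, with the sign of one entry chosen so that $W=VQU^T$ has determinant $1$. Append the layers that Lemma~\ref{lem:franks} provides for $W$. Their number is bounded independently of $L$. The composition fixes $\bx^*$ and has derivative $VQSV^T$. Since $(QS)^{nk}=\pm(\det S)I$, all its eigenvalues have modulus $|\det D\Phi(\bx^*)|^{L/(nk)}<1$.
\end{proof}

\subsection{The two examples}

By \eqref{eq:G}, every layer satisfying Assumption~\ref{ass} has $G\ge-\log2-3n$. It follows from \eqref{eq:path} that a layer with $\min_{\bx}G(\bx)>0$ is robust.

\begin{proof}[Proof of Corollary~\ref{cor:oja}]
Here $\delta=0$, and \eqref{eq:first} gives
\[
kG=\log J=\eta\Big(\tr F-\frac1n\sum_i\bx_i^TF\bx_i\Big)+O(\eta^2).
\]
If $\tr F>\omega(F)$, this is positive everywhere for small $\eta$, so the layer is robust.

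If $\tr F<\omega(F)$, take a unit vector $\be$ with $\be^TF\be=\omega(F)$. In a plane orthogonal to $\be$, take two sets of $n/2$ equally spaced unit vectors, rotated so that no vector of one is opposite to a vector of the other. Use the tokens $\cos\phi\,\be+\sin\phi\,\bv$ for $\bv$ in the first set, and $-\cos\phi\,\be+\sin\phi\,\bv$ for $\bv$ in the second. For small $\phi>0$ they are pairwise noncollinear, they sum to zero, and $\frac1n\sum_i\bx_i^TF\bx_i>\tr F$. They form a fixed point with all $r_i=1$, so $|\det D\Phi|=J<1$ for small $\eta$. Theorem~\ref{thm:fragile} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
Let $\bmu_i$ and $\Gamma_i$ be the mean and covariance of the tokens under the $i$-th row of $A$. Since $\bq$ is parallel to $\bx_i$, the middle term of \eqref{eq:dhead} does not contribute to \eqref{eq:first}. Thus
\[
\log J=\eta\sum_i\Big(kA_{ii}+\frac bn\tr(P_i\Gamma_i)\Big)+O(\eta^2).
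\]
The diagonal score is the largest in its row, so $A_{ii}\ge\frac1n$. Since $\tr(P_i\Gamma_i)\ge0$ and $n\delta=\eta b$, we get $G\ge\eta(1-b)+O(\eta^2)$, which proves (i).

For (ii), place the tokens at the vertices of a regular $n$-gon on a great circle. They are pairwise noncollinear because $n$ is odd. By symmetry $\bmu_i$ is parallel to $\bx_i$, so this is a fixed point, with $r_i=1+\eta\,\bx_i^T\bmu_i$. The attention weights are $A_{ij}=\frac1n\big(1+\frac bn\bx_i^T\bx_j+O(n^{-2})\big)$, and $\frac1n\sum_j(\bx_i^T\bx_j)^2=\frac12$. Hence, as $n\to\infty$,
\[
\sum_iA_{ii}\to1,\qquad \frac bn\sum_i\tr(P_i\Gamma_i)\to\frac b2,\qquad \sum_i\bx_i^T\bmu_i\to\frac b2 .
\]
Therefore $\log|\det D\Phi|=\log J-k\sum_i\log r_i=\eta c_n+O(\eta^2)$, where $c_n\to k-(k-1)b/2$. The limit is negative when $b>2k/(k-1)$. Fix a large odd $n$, take $\eta$ small, and apply Theorem~\ref{thm:fragile}.
\end{proof}

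\end{document}
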